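# Rule Complexity of Simulating Interval Type-2 Fuzzy Neural Networks by Averaging Type-1 Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nonstationary fuzzy neural networks are meant to offer the capabilities of a type-2 network at the price of several type-1 networks. We determine the worst-case cost of this substitution, up to a logarithmic factor in the exponent, for zero-order networks with the product t-norm whose outputs are averaged. Every $n$-rule interval type-2 network with consequents in $[-1,1]$ is uniformly $\varepsilon$-close to an average of $O(1/\varepsilon)$ type-1 networks with $n^{\lceil 1/\varepsilon\rceil}$ rules each, in any dimension. Conversely, suppose that the type-1 consequents are bounded by $V\ge1$, that $\varepsilon\ln(2V/\varepsilon)$ is below an absolute constant, and that $n\ge(2V/\varepsilon)^{16}$. Then some type-2 network forces a sub-network with $n^{\Omega(1/(\varepsilon\ln(2V/\varepsilon)))}$ rules, however many sub-networks are averaged. This holds for Gaussian membership functions with at most $n$ inputs, and for arbitrary membership functions with $n^{O(1/\varepsilon)}$ inputs. The order of the exponent is optimal when $V\ge1/\varepsilon$. For $V=1$ and accuracy $2n^{-1/16}$, the separation is $\exp(\Omega(n^{1/16}))$.

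**Keywords:** fuzzy system; nonstationary fuzzy neural network; interval type-2 fuzzy neural network; type reduction; rule complexity; switching lemma

**MSC:** 68T07; 68Q17; 41A46

## 1. Introduction

Type-2 fuzzy systems allow membership grades to be uncertain [1]. They pay for this with a type-reduction step, which in the interval case is the pair of optimization problems solved by Karnik and Mendel [2]. Garibaldi et al. [3] proposed nonstationary fuzzy sets, in which a type-1 set is perturbed repeatedly and the resulting family resembles a footprint of uncertainty. Nonstationary and type-2 controllers were compared experimentally in [4], and Chang et al. [5] developed a trainable nonstationary fuzzy neural network (NFNN). Zhang, Yu and Jia [6] added decentralized training and learned weights for the sub-networks. Their premise is that a modest collection of type-1 networks keeps the capabilities of a type-2 network. They support it with experiments.

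The older question behind this premise is how much a type-2 rule base can express that a type-1 rule base of similar size cannot. Gaussian type-1 systems are universal approximators [7], so the question is quantitative. Wu [8] showed that an interval type-2 controller cannot in general be implemented by a type-1 controller with the same rule base. Mendel, Chimatapu and Hagras [9] compared the partitions of the state space that the two kinds of system create. Servin, Kosheleva and Kreinovich [10] proposed an explanation of why type-2 models often fit better with equally many parameters. We know of no earlier superpolynomial lower bound when the type-1 rules may be redesigned freely, even for a single network. We also know of no earlier simulation with polynomially many rules at each fixed accuracy, independently of the dimension.

Several of our tools come from complexity theory. Sharpening a comparison by taking powers is standard in postselected computation, which Cade [11] characterized by rational functions with nonnegative coefficients. Planting a small instance at random positions, so that a model sees only a few of its bits, underlies the lower bounds in [12,13]. We also use Håstad's switching lemma [14] with Razborov's proof [15]. The results of [12,13] concern sums of nonnegative terms. An average of fuzzy networks is a sum of arbitrarily many ratios with different denominators, so a different reduction is needed.

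In this paper, we study zero-order networks with the product t-norm and measure errors uniformly. The main contributions are as follows:

(i) We simulate any $n$-rule interval type-2 network with consequents in $[-1,1]$ to accuracy $1/k$ by averaging $8k$ type-1 networks with $n^k$ rules each. With more sub-networks and consequents bounded by $V$, the error becomes $O(1/(k\ln 2V))$ (Theorem 1).

(ii) We construct type-2 networks, with only two uncertain rules, that require more than $n^{k/4}$ rules in some sub-network whenever $1\le k\le c/(\varepsilon\ln(2V/\varepsilon))$ and $n\ge(2V/\varepsilon)^{16}$ (Theorem 2). The number of sub-networks is unrestricted. At most $n$ inputs are used against Gaussian sub-networks, and at most $n^{7k+1}$ against arbitrary ones.

(iii) We prove a corresponding bound on the total size of the consequents for the unnormalized output layer used in [6] (Theorem 3).

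(iv) The main new tool is a sparsification lemma (Lemma 3). On suitable random inputs, the competition among at most $n^{k/4}$ rules is reproduced by scores that each read at most $k$ hidden bits. No bounds on centers or widths are needed.

The remaining sections are arranged as follows. Section 2 defines the models. Section 3 presents the simulation. Section 4 constructs the hard networks, and Section 5 proves the lower bounds. Section 6 discusses consequences and limitations.

## 2. Notations and Preliminaries

We write $[N]=\{1,\dots,N\}$ and $w_+=\max(w,0)$. Inputs are $\mathbf x\in[0,1]^m$, and $\|\cdot\|$ is the supremum norm on this cube. The letters $c$ and $C$, with or without subscripts, denote positive absolute constants.

The firing strength of a rule is $h(\mathbf x)=\prod_{l=1}^m A_l(x_l)$, where the membership functions $A_l:[0,1]\to[0,1]$ are arbitrary. A network is *Gaussian* if all its membership functions have the form
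$$A(x)=\gamma\exp\big(-(x-\mu)^2d^2\big),\qquad 0<\gamma\le1,\quad \mu\in\mathbb R,\quad d\ge0 .$$
The height $\gamma$ acts as a rule weight, and $d=0$ means that the input is ignored. This class is closed under products.

**Type-1 network.** With real consequents $v_j$ and a denominator that is positive on the cube, the output is
$$g(\mathbf x)=\frac{\sum_j v_jh_j(\mathbf x)}{\sum_j h_j(\mathbf x)}.$$

**Nonstationary network.** An *$(N,V)$-NFNN* is a finite convex combination $G=\sum_{t=1}^T\lambda_tg_t$ of type-1 networks, each with at most $N$ rules and with consequents in $[-V,V]$. The weights $\lambda_t$ do not depend on $\mathbf x$. The sub-networks may be unrelated, so every scheme for perturbing membership functions is included.

**Interval type-2 network.** Each of at most $n$ rules has lower and upper firing strengths $\underline h_i\le\overline h_i$, with $\sum_i\underline h_i>0$ on the cube. Its consequent is an interval $[\underline v_i,\overline v_i]\subseteq[-1,1]$. The Karnik–Mendel output is
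$$Y=\frac{y_L+y_R}{2},\qquad y_L=\min_f\frac{\sum_if_i\underline v_i}{\sum_if_i},\qquad y_R=\max_f\frac{\sum_if_i\overline v_i}{\sum_if_i},$$
where $f_i$ ranges over $[\underline h_i(\mathbf x),\overline h_i(\mathbf x)]$.

Let $\mathcal N(n,\varepsilon,V)$ be the least $N$ such that every such $Y$, in every dimension, admits an $(N,V)$-NFNN $G$ with $\|G-Y\|\le\varepsilon$.

We use two classical results.

**Bernstein's theorem [16].** There is $c_B>0$ such that every polynomial $\Pi$ of degree at most $r$, where $r\ge1$, satisfies $\max_{|s|\le1}\big|\Pi(s)-|s|\big|\ge c_B/r$.

**Erdős's inequality [17].** Suppose that at least $r$ of the reals $\beta_1,\dots,\beta_M$ have modulus at least $\beta>0$, and let $\xi$ be uniform on $\{0,1\}^M$. Then $\sum_l\beta_l\xi_l$ lies in any given half-open interval of length $\beta$ with probability at most $2^{-r}\binom r{\lfloor r/2\rfloor}\le r^{-1/2}$.

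## 3. Nonstationary Simulation Algorithm

Our starting point is the familiar description of type reduction as root finding [18]. For $\theta\in[-1,1]$, put
$$P_\theta=\sum_i\overline h_i\,(\overline v_i-\theta)_+,\qquad Q_\theta=\sum_i\underline h_i\,(\theta-\overline v_i)_+ .$$
Then $P_\theta-Q_\theta=\max_f\sum_if_i(\overline v_i-\theta)$ has the same sign as $y_R-\theta$.

If $\theta$ differs from every $\overline v_i$, then $P_\theta+Q_\theta>0$. For such $\theta$, an integer $k\ge1$ and $\zeta\in\mathbb R$, define
$$g_{\theta,\zeta}=\frac{P_\theta^k-e^\zeta Q_\theta^k}{P_\theta^k+e^\zeta Q_\theta^k}.\tag{1}$$
Each rule occurs in only one of $P_\theta$ and $Q_\theta$. Expanding the powers therefore gives at most $n^k$ products of firing strengths, with positive coefficients. After division by the largest coefficient, these coefficients can be absorbed as heights. Thus $g_{\theta,\zeta}$ is a type-1 network with at most $n^k$ rules and consequents $\pm1$. It is Gaussian if $Y$ is.

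> **Algorithm 1.** Nonstationary simulation of type reduction
>
> **Input:** an interval type-2 network and an integer $k\ge1$.
>
> 1. Divide $(-1,1)$ into $4k$ equal intervals. In each, choose a point $\theta_t$ different from every $\overline v_i$.
> 2. Form the sub-networks $g_{\theta_t,0}$ by (1).
> 3. Repeat steps 1 and 2 with the consequents $[-\overline v_i,-\underline v_i]$, and negate the resulting sub-networks.
>
> **Output:** the mean $G$ of the $8k$ sub-networks.

**Theorem 1.** *Let $Y$ be an interval type-2 network with at most $n$ rules, and let $k\ge1$ be an integer.*

*(a) Algorithm 1 returns an $(n^k,1)$-NFNN with $\|G-Y\|\le1/k$.*

*(b) For every $V\ge1$, there is an $(n^k,V)$-NFNN with $\|G-Y\|\le C/(k\ln 2V)$.*

*Both networks are Gaussian if $Y$ is Gaussian.*

**Proof.** Negating the consequents turns $-y_L$ into a right endpoint, so it suffices to approximate $y_R$. Fix $\mathbf x$ and write $y=y_R(\mathbf x)$. The function $\Lambda(\theta)=\ln(P_\theta/Q_\theta)\in[-\infty,\infty]$ is defined for $\theta\ne y$ and at every chosen node, and it is nonincreasing. We claim that
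$$\Lambda(\theta)\ge2(y-\theta)\ \text{ for }\theta<y,\qquad \Lambda(\theta)\le-2(\theta-y)\ \text{ for }\theta>y.\tag{2}$$

If $P_y=Q_y=0$, then $Q_\theta=0$ to the left of $y$ and $P_\theta=0$ to the right, so (2) holds. Otherwise $P_y=Q_y>0$ and $|y|<1$. Since $|\overline v_i|\le1$, the ratio $P_\theta/(1-\theta)$ is nonincreasing and $Q_\theta/(1+\theta)$ is nondecreasing. For $\theta<y$, this gives
$$\Lambda(\theta)\ge\ln\frac{(1-\theta)(1+y)}{(1-y)(1+\theta)}=2(\operatorname{artanh}y-\operatorname{artanh}\theta)\ge2(y-\theta).$$
The case $\theta>y$ is symmetric.

Let $\sigma$ be odd and nondecreasing with $\sigma(\infty)=1$, and put $I(\sigma)=\int_0^\infty(1-\sigma(w))\,dw$. We have $y=\frac12\int_{-1}^1\operatorname{sgn}(y-\theta)\,d\theta$. Replace the integrand by $\sigma(k\Lambda(\theta))$. The errors on the two sides of $y$ have opposite signs, and by (2) each is at most $I(\sigma)/(4k)$.

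The new integrand is monotone with total variation at most $2$. Taking one node in each of $T_0$ equal intervals therefore gives
$$\Big|\frac1{T_0}\sum_{t=1}^{T_0}\sigma\big(k\Lambda(\theta_t)\big)-y\Big|\le\frac{I(\sigma)}{4k}+\frac2{T_0}.\tag{3}$$
Now $g_{\theta,\zeta}=\tanh\big((k\Lambda(\theta)-\zeta)/2\big)$. Part (a) follows from (3) with $\sigma(w)=\tanh(w/2)$, $I(\sigma)=2\ln2$ and $T_0=4k$.

For (b), let $\kappa$ be the probability density proportional to $(\sin(w/4)/w)^4$. It has a finite first absolute moment, so its characteristic function $\hat\kappa$ is continuously differentiable. Moreover, $\hat\kappa$ vanishes outside $[-1,1]$. For $L\ge1$, let $\sigma_L$ be the convolution of $\operatorname{sgn}$ with $L\kappa(L\,\cdot)$. Then $I(\sigma_L)=O(1/L)$.

Define a real even function $\psi$ by
$$\hat\psi(\omega)=\hat\kappa(\omega/L)\,\frac{\sinh\pi\omega}{\pi\omega}.$$
The Cauchy–Schwarz inequality and Plancherel's theorem give
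$$\|\psi\|_{L^1}\le C\big(\|\hat\psi\|_{L^2}+\|\hat\psi'\|_{L^2}\big)\le e^{C_0L}.$$
The derivative of $\frac12\tanh(w/2)$ is the logistic density, whose characteristic function is $\pi\omega/\sinh\pi\omega$. Hence
$$\sigma_L(w)=\int\psi(\zeta)\tanh\frac{w-\zeta}2\,d\zeta,$$
because both sides are odd and have the same derivative.

The function $\tanh((w-\zeta)/2)$ is bounded and Lipschitz in $\zeta$, uniformly in $w\in[-\infty,\infty]$. By truncating and subdividing the integral, we can replace it by a finite sum with uniform error at most $1/(kL)$ and total absolute weight at most $e^{C_0L}$.

If $V\ge e^{C_0}$, take $L=(\ln V)/C_0$ and $T_0=\lceil kL\rceil$. By (3), $y_R$ is uniformly within $O(1/(kL))$ of a linear combination of the networks (1) with total absolute weight at most $V$. Moving the signs and the total weight into the consequents makes this combination convex. If $V<e^{C_0}$, then (b) follows from (a). □

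**Remark 1.** Putting the sub-networks of Algorithm 1 over a common denominator gives a single type-1 network with at most $n^{8k^2}$ rules and consequents in $[-1,1]$. At a fixed accuracy, type-2 inference therefore saves at most polynomially many rules, in any dimension. Also, part (b) with $k=1$ shows that $n$ rules per sub-network suffice once $V\ge e^{C/\varepsilon}$. A superpolynomial lower bound for unrestricted $T$ must therefore limit the consequents.

## 4. Hard Interval Type-2 Networks

The construction has integer parameters $n$, $k$ and $K$.

**Assumption 1.** *We have $1\le k,K\le n^{1/8}$ and $n\ge n_0$, where $n_0$ is a sufficiently large absolute constant.*

Split the inputs into $B=2\lfloor n/2\rfloor-2$ blocks $\mathbf x_1,\dots,\mathbf x_B$. There are two versions, and both are Gaussian networks.

- **Version G**, used against Gaussian sub-networks. A block is one input, and $\varphi(x)=2^{-x^2/\eta^2}$ with $\eta=n^{-6k}$.
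- **Version A**, used against arbitrary sub-networks. A block has $M=n^{7k}$ inputs, and $\varphi(x_1,\dots,x_M)=\prod_l2^{-x_l^2}$.

The rule base is as follows.

| Rule | Lower firing strength | Upper firing strength | Consequent |
|---|---|---|---|
| $i\in[B]$ | $\varphi(\mathbf x_i)/K$ | $\varphi(\mathbf x_i)/K$ | $1$ |
| $B+1$ | $3/4$ | $1$ | $-1$ |
| $B+2$ | $1/4$ | $1/2$ | $0$ |

The output is $Y(\mathbf x)=F(a(\mathbf x))$, where $a(\mathbf x)=K^{-1}\sum_i\varphi(\mathbf x_i)$. Here $F(a)$ is the midpoint of the range of $(a-b)/(a+b+b')$ over $b\in[\frac34,1]$ and $b'\in[\frac14,\frac12]$. Each of these ratios is $2$-Lipschitz in $a\ge0$, and hence so is $F$. Type reduction creates a corner in $F$ at $a=3/4$.

**Lemma 1.** *For $0<p\le1$ and every polynomial $\Pi$ of degree at most $r$,*
$$\max_{|s|\le1}\Big|\Pi(s)-F\Big(\frac{3+ps}4\Big)\Big|\ge\frac{c_B\,p}{288\,(r+2)}.$$

**Proof.** For $0\le a\le1$, we have $y_L=(a-1)/(a+\frac54)$. Also, $y_R=(a-\frac34)/(a+1)$ if $a\ge\frac34$, and $y_R=(a-\frac34)/(a+\frac54)$ otherwise. Thus
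$$2(a+1)\big(a+\tfrac54\big)F(a)=a^2-1+\big(a-\tfrac34\big)\big(a+\tfrac98\big)+\tfrac18\big|a-\tfrac34\big|.$$
The factor in front of $F$ is at most $9$. For $a=(3+ps)/4$, the last term is $p|s|/32$. An approximation $\Pi$ with error $\delta$ therefore yields a polynomial of degree at most $r+2$ within $288\,\delta/p$ of $|s|$. Bernstein's theorem completes the proof. □

Next, we define random test inputs. For each block, independently, draw a triple $(\xi,u^0,u^1)$ of possible values for that block.

- In Version G, $\xi$ is uniform on $[\frac12,1]$, $u^0=0$ and $u^1=\eta$. A function of the block is *admissible* if it is a polynomial of degree at most two.
- In Version A, $\xi$ is uniform on $\{0,1\}^M$, $u^0=0$, and $u^1$ is a uniformly random standard basis vector, independent of $\xi$. A function of the block is *admissible* if it is affine on $\{0,1\}^M$.

Independently of the triples, choose a uniformly random sequence of distinct blocks $i_1,\dots,i_K$, called *pointers*. For $z\in\{0,1\}^K$, let $X(z)$ be the input in which block $i_\nu$ equals $u_{i_\nu}^{z_\nu}$ and every other block $i$ equals $\xi_i$.

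In both versions, $\varphi(u^0)=1$, $\varphi(u^1)=\frac12$ and $\mathbb E\varphi(\xi)\le n^{-2}$. Consequently,
$$a(X(z))=1-\frac1{2K}\sum_\nu z_\nu+\frac1K\sum_{i\text{ not a pointer}}\varphi(\xi_i).$$
Let $\pi_{p,s}$ be the law of $K$ independent bits, each equal to $1$ with probability $(1-ps)/2$. For $z\sim\pi_{p,s}$, the expected distance from $a(X(z))$ to $(3+ps)/4$ is at most $\frac1{4\sqrt K}+\frac1{nK}\le\frac1{2\sqrt K}$. Hence
$$\Big|\mathbb E_{z\sim\pi_{p,s}}\mathbb E\,Y(X(z))-F\Big(\frac{3+ps}4\Big)\Big|\le\frac1{\sqrt K}\qquad(0<p\le1,\ |s|\le1).\tag{4}$$

The next lemma says that, for an admissible function, the noise $\xi$ overwhelms the difference between $u^0$ and $u^1$.

**Lemma 2.** *Under Assumption 1, for every admissible $q$ and every real $w$,*
$$\Pr\Big[\,|q(\xi)-w|<n^k\,|q(u^1)-q(u^0)|\,\Big]\le n^{-2k}.$$

**Proof.** *Version G.* If $q$ is constant, the event is empty. Otherwise we may assume that $q(x)=\beta_2x^2+\beta_1x$ with $|\beta_1|+|\beta_2|=1$. The event then implies $|q(\xi)-w|<\tau$, where $\tau=n^k\eta=n^{-5k}$.

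If $|\beta_2|\le\frac14$, then $|q'|\ge\frac14$ on $[0,1]$, so this inequality confines $\xi$ to a set of measure at most $8\tau$. If $|\beta_2|>\frac14$, completing the square confines some $(\xi-x_0)^2$ to an interval of length $8\tau$. This confines $\xi$ to a set of measure at most $2\sqrt{8\tau}$. In either case, the probability is at most $16\sqrt\tau\le n^{-2k}$.

*Version A.* Order the coefficients of $q$ so that $|\beta_1|\ge\dots\ge|\beta_M|$. Condition on $u^1$ being the $r$th basis vector. If $\beta_r=0$, the event is empty. Otherwise it places $q(\xi)$ in a union of $2n^k$ half-open intervals of length $|\beta_r|$. By Erdős's inequality, its probability is at most $2n^kr^{-1/2}$. The average over $r\in[M]$ is at most $4n^k/\sqrt M\le n^{-2k}$. □

## 5. Lower Bound Analysis

We show that the mean output of an NFNN with few rules per sub-network is close to a low-degree polynomial in $s$. By (4) and Lemma 1, the mean output of the hard network is not.

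### 5.1. Sparsification of Competing Rules

Call $\ell(\mathbf x)=\sum_{i=1}^Bq_i(\mathbf x_i)$ a *score* if every $q_i$ is admissible. Scores may have very different magnitudes, so small terms cannot simply be discarded. We compare scores along a tree adapted to their mutual distances.

**Lemma 3.** *Under Assumption 1, let $\ell_1,\dots,\ell_N$ be scores with $N\le n^{k/4}$. There are random functions $\tilde\ell_1,\dots,\tilde\ell_N:\{0,1\}^K\to\mathbb R$, defined jointly with $X$ and each depending on at most $k$ bits, with the following property. For every fixed $z$, with probability at least $1-3n^{-k/4}$, the sequences $(\ell_j(X(z)))_j$ and $(\tilde\ell_j(z))_j$ have the same maximizing indices.*

**Proof.** Generate the pointers in two stages. First choose a uniformly random set $R$ of $B/2$ blocks. Then choose the pointers uniformly outside $R$. Their distribution is unchanged.

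Write $\ell_j=\sum_iq_{j,i}$ and $\Delta_{j,i}=q_{j,i}(u_i^1)-q_{j,i}(u_i^0)$. Then
$$\ell_j(X(z))=\ell_j(X(0))+\sum_{\nu=1}^Kz_\nu\Delta_{j,i_\nu}.\tag{5}$$
Define a pseudometric on $[N]$ and sets of exceptional blocks by
$$D(j,j')=\max_{i\in R}|\Delta_{j,i}-\Delta_{j',i}|,\qquad E(j,j')=\big\{i\in[B]:|\Delta_{j,i}-\Delta_{j',i}|>D(j,j')\big\}.$$

*Step 1: a shallow tree.* Start with $N$ one-vertex rooted trees. Repeatedly find a pair of vertices in different trees with minimum $D$-distance. Merge their trees by making the root of the smaller tree a child of the root of the larger. Resolve all ties by a fixed convention. The final tree has two properties:

(T1) Its depth is at most $\log_2N$.

(T2) Every edge $(\alpha,\alpha')$ on the path between $j$ and $j'$ satisfies $D(\alpha,\alpha')\le N\,D(j,j')$.

Property (T1) holds because the depth of a vertex increases only when the size of its tree at least doubles.

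For (T2), consider the merge that first puts $j$ and $j'$ in one tree. It and all earlier merges were triggered by distances at most $D(j,j')$. Any two vertices of that tree are therefore linked by a chain of fewer than $N$ steps, each of length at most $D(j,j')$. The path between $j$ and $j'$ lies in that tree, so (T2) follows from the triangle inequality.

For an edge $e$ from a child $\alpha$ to its parent $\alpha'$, put $\Delta_{e,i}=\Delta_{\alpha,i}-\Delta_{\alpha',i}$ and $E(e)=E(\alpha,\alpha')$. Let $\mathcal P_j$ be the set of edges between $j$ and the root. Define
$$\tilde\ell_j(z)=\ell_j(X(0))+\sum_{e\in\mathcal P_j}\ \sum_{\nu:\ i_\nu\in E(e)}z_\nu\Delta_{e,i_\nu}.\tag{6}$$

*Step 2: each function (6) reads few bits.* Let $H=\lceil k\log_2n\rceil$. Condition on the triples. For a fixed pair $j,j'$, order the blocks by decreasing $|\Delta_{j,i}-\Delta_{j',i}|$. The set $E(j,j')$ is an initial segment of this order and is disjoint from $R$. Since $R$ is a random half of the blocks,
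$$\Pr\big[|E(j,j')|\ge H\big]\le2^{-H}\le n^{-k}.$$
Thus, except with probability $N^2n^{-k}\le n^{-k/2}$, all these sets have fewer than $H$ elements. By (T1), each set $E_j=\bigcup_{e\in\mathcal P_j}E(e)$ then has at most $H\log_2N$ elements.

The sets $E_j$ are determined by $R$ and the triples, before the pointers are drawn. Given that $|E_j|\le H\log_2N$, the probability that $E_j$ contains at least $k$ pointers is at most
$$\binom Kk\Big(\frac{H\log_2N}{B/2}\Big)^k\le\big(2n^{-5/8}\log_2^2n\big)^k\le n^{-k/2}.$$
By a union bound over $j$, every function (6) depends on at most $k$ bits, except with probability $n^{-k/2}+n^{-k/4}$. On the exceptional event, redefine all $\tilde\ell_j$ to be zero.

*Step 3: comparisons are preserved.* We work with the functions as given by (6). In (5), expand $\Delta_{j,i}=\Delta_{\mathrm{root},i}+\sum_{e\in\mathcal P_j}\Delta_{e,i}$. In the difference between two scores, the root term and the common edges cancel. Fewer than $N$ edges remain. By (T2), each remaining term that is omitted from (6) has modulus at most $N\,D(j,j')$. Therefore
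$$\Big|\big(\ell_j-\ell_{j'}\big)(X(z))-\big(\tilde\ell_j-\tilde\ell_{j'}\big)(z)\Big|\le KN^2D(j,j')\le\tfrac12n^kD(j,j').$$
The two differences consequently have the same sign, including the sign zero, unless
$$\big|(\ell_j-\ell_{j'})(X(z))\big|<n^k\,|\Delta_{j,i}-\Delta_{j',i}|\quad\text{for some }i\in R.\tag{7}$$

Condition on $R$ and the pointers, fix $i\in R$, and condition also on all triples other than the $i$th. Block $i$ is not a pointer. With $q=q_{j,i}-q_{j',i}$, the inequality in (7) thus reads
$$|q(\xi_i)-w|<n^k|q(u_i^1)-q(u_i^0)|$$
for a fixed $w$. Lemma 2 bounds its probability by $n^{-2k}$. Summing over $i$, $j$ and $j'$ gives at most $BN^2n^{-2k}\le n^{-k/2}$. Together with Step 2, the total failure probability is at most $3n^{-k/4}$. □

### 5.2. Random Restrictions

**Lemma 4.** *Let $\tilde\ell_1,\dots,\tilde\ell_N:\{0,1\}^K\to\mathbb R$ each depend on at most $k$ bits. Let $f(z)=v_{J(z)}$, where $J(z)$ is the least maximizing index and $|v_j|\le V$. Put $p=1/(32k)$. For every integer $r\ge1$, the function $s\mapsto\mathbb E_{z\sim\pi_{p,s}}f(z)$ on $[-1,1]$ is within $V2^{-r}$ of a polynomial of degree less than $r$.*

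**Proof.** This is the switching argument of [14,15], which we include because $f$ has many values.

For each $j$ and each assignment to the bits read by $\tilde\ell_j$, form a *term*: the conjunction of at most $k$ literals that describes the assignment. Sort the terms by decreasing value of $\tilde\ell_j$, breaking ties by increasing $j$. The first term satisfied by $z$ then determines $J(z)$.

Let $\rho$ be a random restriction that independently leaves each bit free with probability $p$ and otherwise fixes it uniformly. Compute $f|_\rho$ by a decision tree that works in rounds. In each round, take the first term not yet falsified. If it has no free bits, output its consequent. Otherwise, query all its free bits and begin the next round.

Suppose that this tree has a path with at least $r$ queries, and keep the first $r$ queries of the first such path. Extend $\rho$ to $\rho'$ by fixing each of these $r$ bits to agree with the term of its round. For each bit, record its position in that term, its answer on the path, and whether it ends its round. There are at most $(4k)^r$ possible records.

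The restriction $\rho'$ and the record determine $\rho$. Indeed, the first term not falsified by $\rho'$ is the term of the first round, and the record identifies the bits queried in that round. Reset these bits to their recorded answers. The first term not falsified is now the term of the second round. Continuing in this way identifies all $r$ bits.

Since $\Pr[\rho]=(2p/(1-p))^r\Pr[\rho']$, the tree has depth at least $r$ with probability at most $(8pk/(1-p))^r\le2^{-r}$.

Finally, $\pi_{p,s}$ is obtained by drawing $\rho$ and setting each free bit to $1$ with probability $(1-s)/2$. The law of $\rho$ does not depend on $s$. Restrictions whose trees have depth less than $r$ contribute a polynomial in $s$ of degree less than $r$. The others contribute at most $V2^{-r}$ in modulus. □

### 5.3. Main Theorems

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le\frac12$, $V\ge1$ and $n\ge(2V/\varepsilon)^{16}$, and let $k$ be an integer with*
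$$1\le k\le\frac c{\varepsilon\ln(2V/\varepsilon)}.$$
*Take $K=\lceil\varepsilon^{-2}\rceil$ in Section 4.*

*(a) If $Y$ is Version G, which has at most $n$ rules and at most $n$ inputs, then every Gaussian $(N,V)$-NFNN $G$ with $\|G-Y\|\le\varepsilon$ has $N>n^{k/4}$.*

*(b) If $Y$ is Version A, which has at most $n$ rules and at most $n^{7k+1}$ inputs, then the same holds for $(N,V)$-NFNNs with arbitrary membership functions.*

**Proof.** The hypotheses give $k\le c/\varepsilon$, so $\varepsilon\le c$ and $n\ge(2/c)^{16}$. They also give $k,K\le(2/\varepsilon)^2\le n^{1/8}$. Thus Assumption 1 holds when $c$ is small.

Suppose that $N\le n^{k/4}$ and $\|G-Y\|\le\varepsilon$. In (a), the logarithm of every firing strength is a score. In (b), all test inputs lie in the finite set $\{0,1\}^m$. Replace zero membership values by sufficiently small positive ones, so that the error on this set stays below $2\varepsilon$. Every function of one bit is affine, so the logarithms of the firing strengths are again scores.

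Draw a sub-network $t$ with probability $\lambda_t$, and draw independent standard exponential variables $Z_j$. Consider the scores
$$\ell_j=\ln h_{t,j}-\ln Z_j.$$
The variable $Z_j/h_{t,j}(\mathbf x)$ is exponential with rate $h_{t,j}(\mathbf x)$. Hence, given $t$, index $j$ maximizes the scores at $\mathbf x$ with probability $h_{t,j}(\mathbf x)/\sum_{j'}h_{t,j'}(\mathbf x)$. It follows that $G(\mathbf x)$ is the expected consequent of the maximizing rule.

Apply Lemma 3 conditionally on $t$ and the $Z_j$. We obtain a random function $f$ of the form in Lemma 4 such that, for every $z$,
$$\big|\mathbb E\,G(X(z))-\mathbb Ef(z)\big|\le6Vn^{-k/4}\le\varepsilon.\tag{8}$$

Put $p=1/(32k)$ and $r=\lceil\log_2(V/\varepsilon)\rceil$. Averaging the polynomials of Lemma 4 over $f$ gives a polynomial $\Pi$ of degree less than $r$ that is within $\varepsilon$ of $\mathbb E_{z\sim\pi_{p,s}}\mathbb Ef(z)$. Combine this with (8), the error $2\varepsilon$ between $G$ and $Y$, and (4). We get
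$$\max_{|s|\le1}\Big|\Pi(s)-F\Big(\frac{3+ps}4\Big)\Big|\le5\varepsilon.$$
Lemma 1 now yields
$$5\varepsilon\ge\frac{c_B}{288\cdot32\,k\,(r+2)}.$$
Since $r+2\le3\ln(2V/\varepsilon)$, this contradicts the bound on $k$ when $c$ is sufficiently small. □

**Corollary 1.** *If $0<\varepsilon\le\frac12$, $V\ge1$, $\varepsilon\ln(2V/\varepsilon)\le c$ and $n\ge(2V/\varepsilon)^{16}$, then*
$$\frac c{8\,\varepsilon\ln(2V/\varepsilon)}\ \le\ \frac{\ln\mathcal N(n,\varepsilon,V)}{\ln n}\ \le\ \frac C{\varepsilon\ln(2V)}.$$
*The two sides have the same order when $V\ge1/\varepsilon$. The same bounds hold when all networks are Gaussian and have at most $n$ inputs. In particular, for large $n$, accuracy $\varepsilon=2n^{-1/16}$ with $V=1$ requires at least $\exp(c\,n^{1/16})$ rules in the worst case.*

**Proof.** Take the largest permitted $k$ in Theorem 2, and take $k=\lceil C/(\varepsilon\ln2V)\rceil$ in Theorem 1(b), enlarging $C$ to absorb the rounding. The last assertion follows by substitution. □

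The sub-networks of [6] omit the denominator and output $\sum_jv_jh_j$. A weighted sum of such networks has the same form, so the following theorem covers that architecture.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le\frac12$, $n\ge(2/\varepsilon)^{16}$, $1\le k\le c/\varepsilon$ and $K=\lceil\varepsilon^{-2}\rceil$. Suppose that a finite sum satisfies $\|\sum_jv_jh_j-Y\|\le\varepsilon$, where either $Y$ is Version G and the $h_j$ are Gaussian, or $Y$ is Version A and the $h_j$ are arbitrary firing strengths. Then*
$$\sum_j|v_j|>\varepsilon\,n^{k/4}.$$
*In particular, a convex combination of unnormalized sub-networks, each with at most $N$ rules and consequents in $[-V,V]$, needs $NV>\varepsilon n^{k/4}$.*

**Proof.** As before, Assumption 1 holds, and we may take every $h_j$ to be positive at the cost of an error $2\varepsilon$ on the test inputs.

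For $U$ uniform on $(0,1)$, we have $h_j(\mathbf x)=\Pr[\ln h_j(\mathbf x)\ge\ln U]$. Apply Lemma 3 to the two scores $\ln h_j$ and $\ln U$. It shows that $\mathbb E\,h_j(X(z))$ is within $3n^{-k/4}$ of an average of functions that each depend on at most $2k$ bits. Under $\pi_{1,s}$, the expectation of this average is a polynomial in $s$ of degree at most $2k$.

If $\sum_j|v_j|\le\varepsilon n^{k/4}$, then summing over $j$ and using (4) gives a polynomial of degree at most $2k$ within $6\varepsilon$ of $F((3+s)/4)$. Lemma 1 with $p=1$ gives $6\varepsilon\ge c_B/(288(2k+2))$. This is impossible when $c$ is sufficiently small. □

## 6. Conclusions and Discussion

For the models studied here, the premise that averaged type-1 networks can replace a type-2 network holds in a limited sense. At each fixed accuracy, polynomially many rules suffice in every dimension. With bounded consequents, however, the degree of that polynomial must grow as $\varepsilon^{-1+o(1)}$. Adding sub-networks, changing their weights or improving their training cannot remove this cost. The case $T=1$ also separates type-2 networks from ordinary type-1 networks with bounded consequents.

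The way in which outputs are combined matters. With $k=1$, the sign of $g_{\theta,0}$ in (1) is the sign of $y_R-\theta$. The mean of the *signs* of $T=2T_0$ sub-networks with at most $n$ rules each is therefore within $4/T$ of $Y$, by (3) with $\sigma=\operatorname{sgn}$. Thus the two aggregation methods mentioned in [6] behave very differently. Counting hard votes reproduces type reduction cheaply, whereas averaging bounded-consequent outputs can require exponentially many rules.

The lower bounds are worst-case statements and do not contradict the experimental results of [4–6]. Version G uses narrow Gaussians, of width about $n^{-6k}$. Version A uses Gaussians of constant width but has up to $n^{7k+1}$ inputs. Three questions remain open:

1. Does Theorem 2(b) hold with a number of inputs bounded by a fixed polynomial in $n$?
2. Which side of the logarithmic gap in Corollary 1 is correct for $V=1$?
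3. What is the exponent for a single type-1 network with bounded consequents? Our results place it between $\varepsilon^{-1+o(1)}$ and $O(\varepsilon^{-2})$.
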